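\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Ideal Block Diagonal Preconditioners for Symmetric Matrices with Blocks of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every real symmetric matrix, partitioned into $N\times N$ blocks with square diagonal blocks, has a positive definite block diagonal preconditioner that leaves a number of distinct eigenvalues bounded in terms of $N$ alone. Nothing is assumed about the sizes, ranks or signs of the blocks, and no Schur complement needs to exist. The bound is $N^{O(N)}$ in general and $O(N^9)$ for nonsingular block tridiagonal matrices. These are existence results: the eigenvalues depend on the matrix, and the condition number is not controlled.
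\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a linear system $\sK x=f$ with the real symmetric matrix
\begin{equation}
\label{eq:K}
\sK=\begin{bmatrix}K_{11}&\cdots&K_{1N}\\ \vdots&&\vdots\\ K_{N1}&\cdots&K_{NN}\end{bmatrix},
\qquad K_{ij}\in\R^{n_i\times n_j},\quad N\ge2.
\end{equation}
Typically $N$ counts physical fields and is small, while the $n_i$ are large. We study symmetric positive definite preconditioners $\sM=\diag(M_1,\dots,M_N)$. If $\sM^{-1}\sK$ has $q$ distinct eigenvalues, then preconditioned MINRES \cite{ps75} solves any consistent system within $q$ steps in exact arithmetic. We call a preconditioner \emph{ideal} when $q$ is bounded independently of the block sizes and the entries.

The known examples rely on special structure. For the saddle-point matrix $\left[\begin{smallmatrix}A&B^T\\B&0\end{smallmatrix}\right]$ with $A$ positive definite and $B$ of full row rank, Murphy, Golub, and Wathen \cite{mgw00} obtain three eigenvalues from $\diag(A,BA^{-1}B^T)$. Greif and Sch\"otzau \cite{gs07} obtain two when $A$ is semidefinite of maximal nullity. Bradley and Greif \cite{bg24} cover every intermediate rank of $A$ with
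\[
\begin{bmatrix}A_k&0\\0&BA_k^{-1}B^T\end{bmatrix},\qquad A_k=A+B^TW_kB,
\]
where $A_k$ is positive definite and the rank of $W_k$ is the nullity of $A$. This gives four eigenvalues. For block tridiagonal multiple saddle-point matrices, Sogn and Zulehner \cite{sz19} obtain at most $N(N+1)/2$, provided that the Schur complements are definite and all diagonal blocks after the first vanish.

Beyond such cases, exact Schur complements need not be ideal, even for $N=2$ \cite{so20}. Recent work locates the eigenvalues in intervals \cite{bb26,bmpp25}; see \cite{bg26} for an overview when $N=3$. For multiple saddle-point problems without Schur complements, Beigl, Sogn, and Zulehner \cite{bsz20} characterize the block diagonal preconditioners with bounded condition number. The result of \cite{bg24} shows that, for one family, rank assumptions are unnecessary for an ideal preconditioner to exist. This raises the question of which assumptions on \eqref{eq:K} are necessary.

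{\bf Contribution of this paper.}
We show that none are. Every matrix \eqref{eq:K}, singular or not, has a positive definite block diagonal preconditioner that leaves at most $(10N^4)^{N+5}$ distinct eigenvalues (Theorem~\ref{thm:main}). For nonsingular block tridiagonal matrices, $1600N^9+N^2$ suffice (Theorem~\ref{thm:tri}). The constants are not optimized, and we do not propose the construction as a practical solver.

Our starting point is classical. Scaling successive pivots by powers of a small parameter separates the spectrum into clusters, as in the stabilization theorem of Fisher and Fuller \cite{ff58}. Fixed point arguments then place eigenvalues exactly, as in Hadeler's work on the multiplicative inverse eigenvalue problem \cite{h69}. A block version of this reasoning handles matrices that have a block $LDL^T$ factorization with nonsingular pivots. The difficulty is that singular blocks force pivots of the form $\left[\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\right]$. Such a pivot creates two clusters, and to leading order its scaling moves them as mirror images, so making one of them exact leaves the other uncontrolled. We overcome this by one construction when the blocks of high rank form a non-bipartite graph, and by another when they form a bipartite one.

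{\bf Outline.} Section~\ref{sec:background} collects the tools. Section~\ref{sec:odd} treats non-bipartite rank patterns and block tridiagonal matrices, and Section~\ref{sec:general} proves the general theorem. Section~\ref{sec:conclusions} discusses limitations and open questions.

\section{Mathematical background}
\label{sec:background}
The two lemmas of this section adapt known techniques; we prove them in the form needed later. A \emph{signature} is a matrix $J=\diag(\sigma_1I,\dots,\sigma_NI)$ with $\sigma_i=\pm1$. Empty blocks are allowed throughout.

\subsection{Graded subspaces}
Write $\R^n=V_1\oplus\dots\oplus V_N$ for the coordinate subspaces of the partition. A subspace $E$ is \emph{graded} if it is the sum of the spaces $E\cap V_i$, and its \emph{type} $d(E)$ is the vector of their dimensions. A basis is graded if each of its vectors lies in a single $V_i$.

For a symmetric $S$ and a graded basis $U$ of $E$, put $S|_E=U^TSU$. This is again partitioned into $N\times N$ blocks, and is defined up to block diagonal congruence. A graded $E$ is \emph{regular} if $S|_E$ is nonsingular, and then $S/E$ denotes the Schur complement. The zero subspace is regular. Vectors $x,y$ are \emph{$S$-orthogonal} if $x^TSy=0$. We use three standard facts.
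\begin{enumerate}[label=(F\arabic*)]
\item A regular subspace of a graded space $E'$ extends to a regular subspace of $E'$ of dimension $\rank S|_{E'}$. Indeed, the Schur complement, being symmetric, has a nonsingular principal submatrix whose order is its rank.
\item If $S$ is nonsingular, then $F$ is regular for $S^{-1}$ exactly when $F^\perp$ is regular for $S$. In that case $S/F^\perp=(S^{-1}|_F)^{-1}$ in suitable bases.
\item For a dense set of block diagonal $U$, each principal submatrix of $U^TSU$ has the largest rank possible for its type. This requires only that finitely many nonzero polynomials in $U$ do not vanish.
\end{enumerate}

Let $\sJ(S)$ be the set of types of regular subspaces. The nonsingular principal submatrices of a symmetric matrix form a delta-matroid \cite{b88}, and $\sJ(S)$ is a jump system \cite{bc95}. We need the following consequence of that structure.

\begin{lemma}
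\label{lem:round}
Every $x\in\conv\sJ(S)$ satisfies $\|x-d\|_1\le2N$ for some $d\in\sJ(S)$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the convex hull of the indicator vectors $1_I$ of the index sets with $\det S[I]\ne0$, and let $\pi$ sum coordinates within each block. By (F3) we may assume $\pi\Delta=\conv\sJ(S)$. Take a vertex $z$ of $\Delta\cap\pi^{-1}(x)$, and let $\Phi$ be the smallest face of $\Delta$ containing it. Then $\pi$ is injective on the direction space of $\Phi$, so $\dim\Phi\le N$.

Fix a vertex $1_I$ of $\Phi$. Put $u_a=-e_a$ for $a\in I$ and $u_a=e_a$ otherwise. Writing $S=\left[\begin{smallmatrix}A&B^T\\B&C\end{smallmatrix}\right]$ with $A=S[I]$, form the principal pivot transform
\[
S^*=\begin{bmatrix}-A^{-1}&A^{-1}B^T\\BA^{-1}&C-BA^{-1}B^T\end{bmatrix}.
\]
Tucker's identity \cite{t00} states that $\det S^*[H]=\pm\det S[I\triangle H]/\det A$ for every index set $H$. If $S^*_{ab}\ne0$, then $S^*[\{a,b\}]$ is nonsingular or $S^*_{aa}S^*_{bb}\ne0$. In either case $1_I+\frac12(u_a+u_b)\in\Delta$.

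For another vertex $1_{I'}$ of $\Phi$, the matrix $S^*[I\triangle I']$ is nonsingular. So there is a permutation $\varphi$ of $I\triangle I'$ with all $S^*_{a\varphi(a)}\ne0$, and
\[
1_{I'}-1_I=\sum_{a\in I\triangle I'}\tfrac12(u_a+u_{\varphi(a)}).
\]
A linear functional maximized over $\Delta$ exactly on $\Phi$ is nonpositive on each summand and zero on the sum. Hence each summand is a direction of $\Phi$. The direction space therefore has a basis of at most $N$ vectors with at most two nonzero entries each. It follows that $z$ and $1_I$ differ in at most $2N$ coordinates, and we take $d=\pi1_I$.
\end{proof}

\subsection{Separation of scales}
Let $U=[U_0,\dots,U_m]$ be a graded basis of $\R^n$, split into groups of columns. For $\eps>0$ the matrix
\begin{equation}
\label{eq:Q}
Q=\sum_{r=0}^m\eps^rU_rU_r^T
\end{equation}
is block diagonal and positive definite. It will serve as $\sM^{-1}$. The $s$th \emph{pivot} of $U^TSU$ is the block on $U_s$ left after eliminating $U_0,\dots,U_{s-1}$. In the manner of Stewart \cite{s73}, we seek an invariant subspace of $QS$ with basis
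\[
X=\sum_{r<s}U_rX_r+U_s+\sum_{r>s}\eps^{r-s}U_rX_r,
\]
by solving the following equations for the $X_r$ and a square matrix $\Theta$:
\begin{equation}
\label{eq:inv}
U_r^TSX=\begin{cases}\eps^{s-r}X_r\Theta,&r<s,\\ \Theta,&r=s,\\ X_r\Theta,&r>s.\end{cases}
\end{equation}

\begin{lemma}
\label{lem:scales}
Suppose that $[U_0,\dots,U_{s-1}]$ and $[U_0,\dots,U_s]$ span regular subspaces. Near the given $(S,U)$ and near $\eps=0$, the system \eqref{eq:inv} has a locally unique smooth solution. Put
\begin{equation}
\label{eq:H}
W=I+\sum_{r\ne s}\eps^{|r-s|}X_r^TX_r,\qquad H_s=W^{1/2}\Theta W^{-1/2}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item $H_s$ is symmetric, and at $\eps=0$ it equals the $s$th pivot.
\item For $\eps>0$, $\eps^sH_s$ is similar to the restriction of $QS$ to an invariant subspace.
\item If $S$ anticommutes with a signature $J$, then $H_s$ anticommutes with the signature $J_s$ defined by $JU_s=U_sJ_s$.
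\end{enumerate}
\end{lemma}
\begin{proof}
At $\eps=0$, the equations with $r<s$ form a nonsingular linear system for the $X_r$ with $r<s$. The equation with $r=s$ then says that $\Theta$ is the pivot. Since the pivot is nonsingular, the remaining equations determine the other $X_r$. The Jacobian is accordingly block triangular and invertible, and the implicit function theorem applies.

Substitution gives $X^TSX=W\Theta$ and $QSX=\eps^sX\Theta$, which prove (i) and (ii). In case (iii), $(J_rX_rJ_s,-J_s\Theta J_s)$ is also a solution. By uniqueness it equals $(X_r,\Theta)$, so $W$ commutes with $J_s$ and $\Theta$ anticommutes with it.
\end{proof}

\section{Block diagonal preconditioning for non-bipartite rank patterns}
\label{sec:odd}

\subsection{Stable matrices}
To combine preconditioners for successive pivots, we need them to survive perturbation. Call a nonsingular symmetric $S$ \emph{$q$-stable} if there is a smooth map $\Gamma$, from a neighborhood of $S$ among symmetric matrices to the invertible block diagonal matrices, such that $\Gamma(S')^TS'\Gamma(S')$ always has at most $q$ distinct eigenvalues. In particular, $\sM^{-1}=\Gamma(S)\Gamma(S)^T$ leaves at most $q$ eigenvalues. If $S$ anticommutes with a signature $J$, we call it \emph{$q$-stable relative to $J$} if the same holds within the space of symmetric matrices that anticommute with $J$.

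The $q$-stable matrices form an open set, which is preserved by inversion and by block diagonal congruence. A nonsingular matrix of order at most $q$ is $q$-stable. A nonsingular matrix with only one nonempty block is $2$-stable, with $\Gamma(S')=(S'^2)^{-1/4}$.

\begin{lemma}
\label{lem:add}
If $S|_E$ is $q_0$-stable and $S/E$ is $q_1$-stable, then $S$ is $(q_0+q_1)$-stable. The same holds relative to a signature that anticommutes with $S$.
\end{lemma}
\begin{proof}
Take a graded basis $[U_0,U_1]$ with $U_0$ spanning $E$, and let $\Gamma_0,\Gamma_1$ be the maps for the two pivots. Apply Lemma~\ref{lem:scales} to $S'$ and $[U_0G_0,U_1G_1]$, with the $G_s$ block diagonal, and consider the equations
\begin{equation}
\label{eq:fix}
G_s=\Gamma_s\bigl(G_s^{-T}H_sG_s^{-1}\bigr).
\end{equation}
At $\eps=0$ the argument of $\Gamma_s$ is the $s$th pivot of $U^TS'U$, which does not depend on $G$. The implicit function theorem therefore gives a solution $G(S',\eps)$, smooth near $(S,0)$. By \eqref{eq:fix}, $H_s$ has at most $q_s$ distinct eigenvalues.

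Fix a small $\eps>0$. The spectra of $H_0$ and $\eps H_1$ are then disjoint, so together they form the spectrum of $QS'$. We take $\Gamma(S')=[U_0G_0,\sqrt\eps\,U_1G_1]$, with columns sorted by block. In the relative case, Lemma~\ref{lem:scales}(iii) keeps the argument of $\Gamma_s$ in its domain.
\end{proof}

\begin{lemma}
\label{lem:bip}
A nonsingular symmetric $S$ that anticommutes with a signature $J$ is $N^2$-stable relative to $J$.
\end{lemma}
\begin{proof}
Go through the pairs $(i,j)$ with $\sigma_i=1$, $\sigma_j=-1$ in lexicographic order. For each, take a largest nonsingular submatrix $B$ of the current $(i,j)$ block and eliminate the pivot $\left[\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right]$. This pivot is $2$-stable relative to $J$, again with $\Gamma(S')=(S'^2)^{-1/4}$.

The Schur complement anticommutes with $J$ and has a zero $(i,j)$ block. Blocks $(i,j')$ that were zero stay zero. Thus the process exhausts each block row with $\sigma_i=1$, and by nonsingularity it exhausts the matrix. There are at most $N^2/4$ pivots, and Lemma~\ref{lem:add} applies.
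\end{proof}

\subsection{Odd cycles}
When all diagonal blocks vanish, elimination cannot begin inside a single block. The next lemma supplies large stable pivots for this situation. Its transversality argument is in the spirit of the strong spectral property of Barrett et al.\ \cite{bfhhls17}.

\begin{lemma}
\label{lem:cycle}
Let $\ell\ge3$ be odd and $k\ge2$ even. There is a $3\ell$-stable matrix $C$ with $\ell\times\ell$ blocks of size $k$ such that the blocks $C_{j,j\pm1}$ (indices modulo $\ell$) are invertible and all others vanish. The diagonal blocks of $C^{-1}$ are invertible.
\end{lemma}
\begin{proof}
\emph{Construction.} For nonzero complex $a_1,\dots,a_\ell$, let $T(a)$ be the Hermitian $\ell\times\ell$ matrix with $T_{j,j+1}=a_j$, $T_{j+1,j}=\bar a_j$ and no other nonzero entries. With $z=\prod_ja_j$,
\[
\det(\lambda I-T(a))=\sum_{r=0}^{(\ell-1)/2}(-1)^rm_r\lambda^{\ell-2r}-2\operatorname{Re}z,
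\]
where $m_r$ is the sum of $\prod|a_j|^2$ over all sets of $r$ disjoint edges of the cycle.

Set $|a_j|^2=\theta$ for even $j$ and for $j=\ell$. At $\theta=0$, the $m_r$ are the elementary symmetric functions of $|a_1|^2,|a_3|^2,\dots,|a_{\ell-2}|^2$. Starting from distinct positive values of these, the implicit function theorem lets us increase $\theta$ slightly while keeping every $m_r$ fixed. Along this curve, $|z|$ varies continuously from zero to positive values.

Choose $k/2$ points of the curve with distinct $|z|>0$. Choose phases so that the corresponding $z$ are nonreal and have a common nonzero real part. These matrices and their complex conjugates form a list $T_1,\dots,T_k$ of nonsingular matrices with the same characteristic polynomial and with pairwise distinct products $z_1,\dots,z_k$.

Each $T_\beta$ has simple eigenvalues. Indeed, a two-dimensional eigenspace would make every solution of the recurrence $\bar a_{j-1}x_{j-1}+a_jx_{j+1}=\lambda x_j$ periodic, whereas its transfer matrix over one period has determinant $\bar z/z\ne1$.

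Let $C$ be the direct sum of the $k/2$ chosen matrices, with each entry $x+\mathrm{i}y$ replaced by $\left[\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right]$ and the coordinates grouped by position on the cycle. A block diagonal unitary similarity takes $C$ to $\bigoplus_\beta T_\beta$, grouped in the same way. Deleting block row and column $j$ of $C$ leaves a block path with an even number of vertices, which is nonsingular. By (F2), $(C^{-1})_{jj}$ is invertible.

\emph{Matrices commuting with $C$.} Suppose that $Y$ commutes with $C$ and has zero diagonal blocks. After the unitary similarity, let $Z$ be the $\ell\times\ell$ part of $Y$ that links $T_\beta=T(a)$ with $T_\gamma=T(b)$, where $\beta\ne\gamma$. Then $T(a)Z=ZT(b)$, and $Z_{jj}=0$ for all $j$. If $Z_{j,j+d}=0$ for all $j$, then entry $(j,j+d+1)$ of this identity reads
\[
\bar a_{j-1}y_{j-1}=\bar b_{j+d+1}y_j,\qquad y_j:=Z_{j,j+d+2}.
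\]
Going once around the cycle and using $z_\beta\ne z_\gamma$ gives $y=0$. Since $\ell$ is odd, induction from $d=0$ gives $Z=0$. Hence $Y$ is diagonal in the basis formed by the eigenvectors of the $T_\beta$.

For each of the $\ell$ eigenvalues $\lambda$ of $C$, choose a real eigenvector $v_\lambda$ whose $k$ coordinates in this basis of the eigenspace are all nonzero. A generic real eigenvector has this property. If $Y$ as above also satisfies $Yv_\lambda=0$ for all $\lambda$, then $Y=0$.

\emph{Stability.} Let the $k-1$ columns of $E_\lambda$ be an orthonormal basis of the orthogonal complement of $v_\lambda$ in the real eigenspace. For $S$ near $C$, let $\Pi_\lambda(S)$ be the spectral projector for the eigenvalues near $\lambda$, and define the symmetric matrices
\[
\Psi_\lambda(S)=E_\lambda^T(S-\lambda I)\Pi_\lambda(S)E_\lambda .
\]
The derivative of $G\mapsto\Psi_\lambda(G^TCG)$ at $G=I$, in a symmetric block diagonal direction $X$, is $2\lambda E_\lambda^TXE_\lambda$.

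These derivatives are jointly surjective onto the tuples of symmetric matrices. To see this, let $(Y_\lambda)$ be orthogonal to their range. Then $Y=\sum_\lambda\lambda E_\lambda Y_\lambda E_\lambda^T$ has zero diagonal blocks, commutes with $C$, and annihilates every $v_\lambda$. So $Y=0$, and each $Y_\lambda=0$.

The implicit function theorem now gives a smooth $\Gamma$ with $\Gamma(C)=I$ such that $S''=\Gamma(S')^TS'\Gamma(S')$ satisfies $\Psi_\lambda(S'')=0$ for all $\lambda$. On the range of $\Pi_\lambda(S'')$, the symmetric form $S''-\lambda I$ vanishes on a hyperplane, so it has rank at most two. Each of the $\ell$ clusters therefore contains at most three distinct eigenvalues.
\end{proof}

\subsection{The rank graph}
For real $\rho>0$, let $\sG_\rho(S)$ be the graph on $\{1,\dots,N\}$ with an edge $\{l,m\}$ whenever $\rank S_{lm}\ge\rho$. The case $l=m$ gives a loop. We say that $i$ is \emph{$\rho$-odd} for $S$ if its component in $\sG_\rho(S)$ is not bipartite, that is, if it contains a loop or an odd cycle. This property persists when $\rho$ decreases, and it passes from $S|_E$ to $S$.

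\begin{lemma}
\label{lem:inverse}
If $S$ is nonsingular and $i$ is $\rho$-odd for $S$, then $i$ is $(\rho/N^2)$-odd for $S^{-1}$.
\end{lemma}
\begin{proof}
Suppose not. Let $\sigma_l=\pm1$ be a two-coloring of the component of $i$ in $\sG_{\rho/N^2}(S^{-1})$, put $\sigma_l=0$ elsewhere, and let $\Sigma=\diag(\sigma_lI)$. Every block $(\sigma_l+\sigma_m)(S^{-1})_{lm}$ has rank less than $\rho/N^2$. Hence
\[
\rank(\Sigma S+S\Sigma)=\rank(S^{-1}\Sigma+\Sigma S^{-1})<\rho .
\]
So $\sigma_l+\sigma_m=0$ on every edge of $\sG_\rho(S)$. Since $\sigma_i\ne0$, the component of $i$ in that graph is bipartite, a contradiction.
\end{proof}

The next lemma finds a stable pivot after which $k$ further dimensions can be eliminated within block $i$ alone.

\begin{lemma}
\label{lem:door}
Let $i$ be $\rho$-odd for a symmetric $S$, and let $k>0$ be even with $50N^2k\le\rho$. Let $\sW$ be graded, of codimension at most $4N^2k$ in each $V_l$. There are regular subspaces $O\subset O^+\subseteq\sW$ such that:
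\begin{enumerate}[label=(\roman*)]
\item $d(O^+)=d(O)+ke_i$;
\item $\dim(O^+\cap V_l)\le2k$, and this dimension is zero unless $l$ lies in the component of $i$ in $\sG_\rho(S)$;
\item $S|_O$ is $5N$-stable, and $i$ is $k$-odd for $S|_{O^+}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $l$ \emph{heavy} if $\rank S_{ll}\ge\rho/4$. If the component of $i$ has a heavy vertex (Case I), choose a simple path $v_0,\dots,v_h=i$ with $h\ge0$ on which $v_0$ is the only heavy vertex. Otherwise (Case II), choose in the component a simple odd cycle of length $\ell\ge3$, and a simple path $v_0,\dots,v_h=i$ with $h\ge1$ and $v_0$ on the cycle. List the edges of the path and of the cycle separately, each oriented along its path or cycle. There are at most $2N$ of them.

For each listed edge $(l,m)$, choose $k$ pairs $f\in\sW\cap V_l$, $g\in\sW\cap V_m$ with $f^TSg=1$. We require each pair to be $S$-orthogonal to all earlier pairs, and each vector at a non-heavy vertex to lie in the kernel of the diagonal block there. The admissible vectors have codimension at most $4N^2k+4Nk+\rho/4<\rho/2$ in each block. Since $\rank S_{lm}\ge\rho$, the choice is always possible. Collect the pairs as columns of $F_e,F'_e$ for the path edges $e=1,\dots,h$, and of $\hat F_j,\hat F'_j$ for the cycle edges $(j,j+1)$.

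\textbf{Case I:} On the vectors of $\sW\cap V_{v_0}$ that are $S$-orthogonal to all pairs, $S$ has rank at least $\rho/4-12N^2k\ge k$. Choose $k$ such vectors as the columns of $A$, with $A^TSA$ nonsingular. If $h\ge1$, scale $A$ so that $A^TSA+F_1^TSF_1$ is nonsingular as well.

\textbf{Case II:} With $C$ from Lemma~\ref{lem:cycle}, the groups of columns $\hat F_j+\hat F'_{j-1}C_{j-1,j}$ have Gram matrix $C$ with respect to $S$. Let $A$ be the group that lies in $V_{v_0}$.

In both cases, if $h\ge1$, replace $A$ by $A+F_1$ and append the groups
\[
F'_1+F_2,\quad\dots,\quad F'_{h-1}+F_h,\quad F'_h.
\]
In the Gram matrix this attaches a block path with zero diagonal blocks and identity couplings. Eliminate the initial part first, and then proceed along the path. The first pivot is either $C$ or a nonsingular matrix in a single block. Each later pivot is minus a diagonal block of the inverse of its predecessor, so it is nonsingular and lies in a single block.

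Let $O^+$ be the span of all the groups, and let $O$ omit the last one, which lies in $V_i$. Then (i) and (ii) hold, and $S|_O$ is $(3N+2N)$-stable by Lemma~\ref{lem:add}. The path, together with the loop at $v_0$ or the cycle, is contained in $\sG_k(S|_{O^+})$.
\end{proof}

\begin{proposition}
\label{prop:odd}
Let $S$ be symmetric and nonsingular with block sizes $n_i$, and let $D$ be a positive integer. Suppose that for each $i$, either $n_i\le D$ or $i$ is $(n_i/D)$-odd. Then $S$ is $800N^6D$-stable.
\end{proposition}
\begin{proof}
We choose the first and last pivots by Lemma~\ref{lem:door}, and connect them by steps that each lie almost entirely in one block.

Put $p=100N^4D$ and $k_i=2\lfloor n_i/p\rfloor$. If $k_i>0$, then $i$ is $n_i/(N^2D)$-odd for both $S$ and $S^{-1}$ by Lemma~\ref{lem:inverse}, and $50N^2k_i\le n_i/(N^2D)$. Go through these $i$ in increasing order of $k_i$. Apply Lemma~\ref{lem:door} to $S$, obtaining $O_i\subset O_i^+$, and to $S^{-1}$, obtaining $F_i\subset F_i^+$. We choose $\sW$ each time so that:
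\begin{itemize}
\item the $O_i^+$ are mutually $S$-orthogonal;
\item the $F_i^+$ are mutually $S^{-1}$-orthogonal;
\item $O_i^+\perp F_j^+$ for all $i,j$.
\end{itemize}
This is allowed, since there are fewer than $2N$ earlier spaces, each of dimension at most $2Nk_i$. Let $O$, $F$, $F^+$ be the sums of the respective spaces. By Lemma~\ref{lem:add} and (F2), both $S|_O$ and $S/F^\perp$ are $5N^2$-stable.

Put $a=d(O)$, $b=d((F^+)^\perp)$ and $\mathcal B=\prod_i[0,k_i]$. Then $a\le b$ and $d(F^\perp)=b+(k_1,\dots,k_N)$. Replacing any subset of the $O_i$ by the $O_i^+$ shows that all corners of $a+\mathcal B$ lie in $\sJ(S)$. By (F2), so do all corners of $b+\mathcal B$. Therefore
\[
x^t+\mathcal B\subseteq\conv\sJ(S),\qquad x^t:=a+\tfrac tp(b-a),\quad t=0,\dots,p.
\]
Put $x^{p+1}=d(F^\perp)$, so that $0\le x_l^{t+1}-x_l^t\le k_l+1$ for $t=0,\dots,p$.

Pass from $\lfloor x^t\rfloor$ to $\lfloor x^{t+1}\rfloor$ one coordinate at a time. This gives a nondecreasing sequence of types from $d(O)$ to $d(F^\perp)$ with $N(p+1)$ steps. Each type is within $\ell_1$-distance $N$ of some $x^t+\mathcal B$, and hence within $3N$ of $\sJ(S)$ by Lemma~\ref{lem:round}. Adding or removing one dimension changes the nullity by at most one. So each type is realized by a graded subspace on which $S$ has nullity at most $3N$.

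Take a chain of graded subspaces $Y_s$ of these types, running from $O$ to $F^\perp$, and perturb a graded basis adapted to it. By (F3), we can arrange that every $S|_{Y_s}$ has nullity at most $3N$. Stability is an open condition, so the restriction to the first space and the Schur complement of the last remain $5N^2$-stable. By (F1), there are nested regular subspaces $E_s\subseteq Y_s$ of codimension at most $3N$, with equality at both ends of the chain.

If step $s$ changes coordinate $i$, then the nonsingular pivot $S|_{E_s}/E_{s-1}$ has at most $3N$ rows outside block $i$. Its $(i,i)$ block thus has nullity at most $3N$. Eliminating a largest nonsingular principal submatrix of that block leaves a matrix of order at most $6N$, so the pivot is $(6N+2)$-stable. Lemma~\ref{lem:add} gives the total
\[
10N^2+N(p+1)(6N+2)\le8N^2p=800N^6D.\qedhere
\]
\end{proof}

\subsection{Block tridiagonal matrices}
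The next result covers, in particular, all nonsingular multiple saddle-point matrices of block tridiagonal form.

\begin{theorem}
\label{thm:tri}
If the symmetric matrix $\sK$ in \eqref{eq:K} is nonsingular and block tridiagonal, then there is a positive definite block diagonal $\sM$ such that $\sM^{-1}\sK$ has at most $1600N^9+N^2$ distinct eigenvalues.
\end{theorem}
\begin{proof}
By a block diagonal congruence, write $\sK$ as a direct sum $S_0\oplus S$, where $S_0$ has zero diagonal blocks and the largest possible order. The matrix $S_0$ anticommutes with the alternating signature, so Lemma~\ref{lem:bip} applies to it. It remains to verify the hypothesis of Proposition~\ref{prop:odd} for $S$, with $D=2N^3$.

View the off-diagonal blocks of $S$ as maps from odd-numbered to even-numbered blocks. Gabriel's theorem for quivers of type $A$ \cite{g72} states that every such system of maps is a direct sum of interval representations. Thus, in a suitable graded basis, the off-diagonal part of $S$ is a direct sum of \emph{strings}. A string has one basis vector in each block of an interval of indices, and consecutive vectors are coupled by the entry $1$.

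Let block $i$ of $S$ have size $n_i>0$, put $\rho=n_i/D$, and suppose that $i$ is not $\rho$-odd. Its component is an interval in which every diagonal block has rank less than $\rho$. Fewer than $2\rho$ strings cross the ends of this interval.

Suppose that $\mu\ge N\rho$ strings occupy the same subinterval, and let $U_l$ hold their vectors in block $l$. Some unit vector $x\in\R^\mu$ satisfies $S_{ll}U_lx=0$ for all these $l$. Apply to every $U_l$ the same orthogonal change of basis with first column $x$. This splits off a string with zero diagonal as a direct summand of $S$, contradicting the choice of $S_0$.

Each of the at most $N^2$ subintervals therefore carries fewer than $N\rho$ strings. Hence $n_i<2\rho+N^3\rho\le D\rho=n_i$, which is impossible.
\end{proof}

\section{Block diagonal preconditioning for arbitrary ranks}
\label{sec:general}
For a general block pattern we do not split off the bipartite part of $\sK$ as a direct summand. Instead we make it the middle one of three pivots, and arrange for the other two to satisfy Proposition~\ref{prop:odd}. The first pivot is designed so that the middle invariant subspace can be steered into the kernel of all couplings that break the bipartite symmetry. Lemma~\ref{lem:bip} then applies on that subspace.

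\subsection{Preconditioner derivation}
\label{sec:derive}
Put $R=10N^4$ and write $\sG_\rho=\sG_\rho(\sK)$.

\paragraph{Step 1: Classes.}
For each $i$, let $\tau_i$ be the least $\tau\in\{1,R,R^2,\dots\}$ such that the component of $i$ in $\sG_\tau$ is bipartite and stays connected in $\sG_{R\tau}$. Every sufficiently large $\tau$ qualifies. Call this component the \emph{class} of $i$.

If $j$ lies in the class of $i$, then $\tau_i$ qualifies for $j$, so $\tau_j\le\tau_i$. The component of $j$ in $\sG_{\tau_j}$ then contains $i$, so $\tau_i\le\tau_j$. Thus the classes partition the indices, and $\tau_i$ is constant on each. For a class $\sC$, put $V_\sC=\bigoplus_{l\in\sC}V_l$. Two-color every class by signs $\sigma_l$, and let $J$ be the resulting signature.

If $\tau_i\ge R^N$, then $i$ is $\rho_i$-odd for $\rho_i=\tau_i/R^N$. Otherwise its components at the $N+1$ thresholds $\rho_i,R\rho_i,\dots,\tau_i$ would all be bipartite. By minimality of $\tau_i$, they would shrink strictly $N$ times, which is impossible.

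Form $\sK^0$ from $\sK$ by keeping the blocks $K_{lm}$ with $l,m$ in the same class and $\sigma_l\ne\sigma_m$, and setting the others to zero. Every discarded block in column $l$ has rank less than $\tau_l$. Put
\[
\sN=\bigoplus_l\bigl(V_l\cap\ker(\sK-\sK^0)\bigr),\qquad \sA=\sN^\perp,
\]
and let $P$ be the orthogonal projector onto $\sA$. Then $\dim(\sA\cap V_l)\le N\tau_l$. Since $\sK=\sK^0$ on $\sN$, a vector in $\sN\cap V_l$ is $\sK$-orthogonal to all other classes, and to all blocks of its own sign.

\paragraph{Step 2: Two reserved subspaces.}
Put $k_i=2\lfloor\tau_i/(100N^2R^N)\rfloor$, so that
\begin{equation}
\label{eq:tau}
\tau_i\le100N^2R^N\max(k_i,1).
\end{equation}
If $k_i>0$, then $i$ is $\rho_i$-odd and $50N^2k_i\le\rho_i$. Go through these $i$ in increasing order of $k_i$, and apply Lemma~\ref{lem:door} twice to each. As in Proposition~\ref{prop:odd}, all the resulting spaces $O^+$ can be taken mutually $\sK$-orthogonal.

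Let $L$ be the sum of the first copies and $L'$ the sum of the second. These spaces are regular and $\sK$-orthogonal, and
\begin{equation}
\label{eq:odd}
i\text{ is $k_i$-odd for both }\sK|_L\text{ and }\sK|_{L'}\text{ whenever }k_i>0 .
\end{equation}
The spaces for $i$ meet $V_l$ only if $l$ is $\rho_i$-odd, which forces $\rho_i<\tau_l$. Hence $L$ and $L'$ each have dimension at most $\tau_l$ in block $l$.

\paragraph{Step 3: A supply of pairs.}
Let $\sC$ be a class with threshold $\tau$. A \emph{fresh pair} on an edge $(l,m)$ of $\sG_{R\tau}$ within $\sC$ consists of $f\in\sN\cap V_l$ and $g\in\sN\cap V_m$ with $f^T\sK g=1$. Both vectors must be $\sK$-orthogonal to $\sA$, to the spaces $L,L'$ of Step 2, and to all earlier fresh pairs. Note that $f^T\sK f=g^T\sK g=0$.

Only vectors in $V_\sC$ impose orthogonality conditions. So, as long as at most $2N^4\tau$ pairs have been taken in $\sC$, the admissible vectors have codimension at most
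\begin{equation}
\label{eq:codim}
N\tau+N(N+2)\tau+4N^4\tau<R\tau/2
\end{equation}
in each block of $\sC$. A fresh pair therefore exists on every such edge.

\paragraph{Step 4: The first pivot.}
Do the following in each class with more than one index. For each vector $y\in V_l$ of a graded basis of $L\cap V_\sC$, take a fresh pair $(f_y,g_y)$ with $f_y\in V_l$, and replace $y$ by $y+f_y$. This leaves the Gram matrix of $L+L'$ unchanged. From now on $L$ denotes the modified space.

The \emph{terminals} are the vectors $g_y$ together with a graded basis of $\sA\cap V_\sC$. There are at most $2N^2\tau$ of them. For each terminal $a\in V_l$, and each $i\in\sC\setminus\{l\}$ with $\sigma_i=\sigma_l$, choose a simple path from $i$ to $l$ in $\sG_{R\tau}$. Its length $2h$ is even. Take fresh pairs $(f_e,g_e)$ on its successive edges, and define the \emph{chain}
\[
w_0=f_1,\qquad w_e=g_e+f_{e+1}\quad(0<e<2h),\qquad w_{2h}=g_{2h}+a.
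\]
Altogether we use at most $N\tau+2N^2(N-1)^2\tau\le2N^4\tau$ pairs in $\sC$.

Over all chains, let $Z$ be the span of the $w_e$ with $e$ odd, and $Y$ the span of those with $e\ge2$ even. A vector $w_e$ with $e$ odd lies in $\sN$ and satisfies $w_e^T\sK w_{e\pm1}=1$. It is $\sK$-orthogonal to itself, to the remaining vectors of all chains, to the terminals, and to $L+L'$. The Gram matrix on $(Z,Y,L,L')$ is therefore
\begin{equation}
\label{eq:gram}
\begin{bmatrix}0&\Xi&0&0\\ \Xi^T&*&*&*\\ 0&*&\sK|_L&0\\ 0&*&0&\sK|_{L'}\end{bmatrix},
\end{equation}
with $\Xi$ square and unit bidiagonal. The inverse of the leading $2\times2$ block has a zero $(2,2)$ block, so eliminating $Z+Y$ does not change the trailing part. Consequently
\[
E_0:=Z+Y+L
\]
and $E_0+L'$ are regular, and $\sK|_{E_0+L'}/E_0=\sK|_{L'}$.

\paragraph{Step 5: The other pivots.}
Let $B$ be the largest graded subspace of $\sN$ that is $\sK$-orthogonal to $\sA$, $L$, $L'$ and all fresh pairs. Its codimension in each block obeys \eqref{eq:codim}. By (F1), choose a regular $E_1\subseteq B$ of dimension $\rank\sK|_B$. It is $\sK$-orthogonal to $E_0+L'$.

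By (F1) again, extend $E_0+E_1+L'$ to a regular space $E_0\oplus E_1\oplus E_2$ of dimension $\rank\sK$, with $E_2$ graded and containing $L'$. Let $E_3$ be a graded complement of this space. Let $U_s$ be a graded basis of $E_s$, and let $S_0,S_1,S_2$ be the first three pivots of $U^T\sK U$.

Our preconditioner is defined by
\begin{equation}
\label{eq:M}
\sM^{-1}=\sum_{s=0}^3\eps^s\tilde U_s\tilde U_s^T,\qquad
\tilde U=[\,U_0G_0,\ U_1G_1+\Omega,\ U_2G_2,\ U_3\,].
\end{equation}
Here the $G_s$ are block diagonal, and each column of the small correction $\Omega$ lies in the same $V_i$ as the corresponding column of $U_1$. It remains to determine $G$, $\Omega$ and $\eps$.

\subsection{Analysis of $\sM$}
We first check that the pivots are stable, and then that $\Omega$ provides enough control.

\begin{lemma}
\label{lem:pivots}
The pivot $S_1$ is $N^2$-stable relative to the signature induced by $J$. The pivots $S_0$ and $S_2$ are $800N^6D$-stable, where $D=100N^3R^{N+1}$.
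\end{lemma}
\begin{proof}
We have $S_1=\sK|_{E_1}=\sK^0|_{E_1}$, so the first claim follows from Lemma~\ref{lem:bip}.

Fix a class $\sC$ with threshold $\tau$. Let $c<NR\tau/2$ be the codimension of $B_\sC=B\cap V_\sC$ in $V_\sC$. The matrix $\sK|_B$ is a direct sum over the classes, so $\dim(E_1\cap V_\sC)=\rank\sK|_{B_\sC}$. Since $\sK B_\sC\subseteq V_\sC$,
\[
\dim\sK V_\sC\le\dim\sK B_\sC+c\le\rank\sK|_{B_\sC}+2c .
\]
Also, $\sK$ is injective on $E_0\oplus E_1\oplus E_2$. It follows that
\[
\dim(E_0\cap V_\sC)+\dim(E_2\cap V_\sC)\le2c<NR\tau .
\]
By \eqref{eq:tau}, block $i$ of $S_0$ and of $S_2$ has size at most $D\max(k_i,1)$. The restriction of $S_0$ to $L$ is $\sK|_L$, and that of $S_2$ to $L'$ is $\sK|_{L'}$. By \eqref{eq:odd}, both pivots satisfy the hypothesis of Proposition~\ref{prop:odd}.
\end{proof}

\begin{lemma}
\label{lem:onto}
Let $i$ belong to a class with more than one index. For a graded space, let the superscripts $+$ and $-$ denote its parts in the blocks of this class with signs $\sigma_i$ and $-\sigma_i$. Then the map
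\[
E_0^++V_i\longrightarrow\sA^+\times(E_0^-)^*,\qquad x\longmapsto\bigl(Px,\ x^T\sK^0\text{ restricted to }E_0^-\bigr)
\]
is surjective.
\end{lemma}
\begin{proof}
The image of $x$ has four components: $Px$, and functionals on $L^-$, $Z^-$ and $Y^-$. By \eqref{eq:gram}, vectors in $Z^+$ give every functional on $Y^-$, with the other three components zero. Vectors in $Y^+$ give every functional on $Z^-$. It therefore suffices to attain all values of the first two components while the third is zero.

For a terminal $a$ of this class with sign $\sigma_i$, put $\hat a=a$ if $a\in V_i$. Otherwise use the chain from $i$ to $a$, and put
\[
\hat a=w_{2h}-w_{2h-2}+\dots\pm w_0\in Y^++V_i.
\]
In both cases the functional of $\hat a$ vanishes on $Z^-$. The difference $\hat a-a$ lies in $\sN$ and is $\sK$-orthogonal to $L$, so $\hat a$ and $a$ have the same first two components.

The terminals $g_y$ of sign $\sigma_i$ have $Pg_y=0$, and they give the basis dual to the basis $y+f_y$ of $L^-$. The terminals in $\sA^+$ give every value of $Px$.
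\end{proof}

\begin{theorem}
\label{thm:main}
Let $\sK$ be any real symmetric matrix partitioned as in \eqref{eq:K}. There is a symmetric positive definite block diagonal $\sM$ such that $\sM^{-1}\sK$ has at most $(10N^4)^{N+5}$ distinct eigenvalues.
\end{theorem}
\begin{proof}
Let $\Gamma_0,\Gamma_1,\Gamma_2$ be the maps provided by Lemma~\ref{lem:pivots}. We work near the point $G_s=\Gamma_s(S_s)$, $\Omega=0$, $\eps=0$, where $\tilde U$ is a graded basis.

\emph{Choice of $\Omega$.} Consider \eqref{eq:inv} with $s=1$, the basis $\tilde U$ and the matrix $\sK^0$. Add the equation $PX=0$, and regard $\Omega$ as an additional unknown.

Every column of $\tilde U$ has a class and a sign. We allow the $X_r$ to have nonzero entries only between columns of equal class and equal sign. We allow $\Theta$ to have them only between columns of equal class and opposite sign. Both sides of \eqref{eq:inv} then have the latter pattern, so we retain only those entries as equations. Likewise, a column of $PX$ that belongs to block $i$ lies in the space $\sA^+$ of Lemma~\ref{lem:onto}. Classes with a single index contribute no columns to $U_1$, since $\sK^0$ vanishes on them.

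We have $PU_1=0$ and $U_0^T\sK^0U_1=0$. At $\eps=0$, the equation with $r=0$ and the added equation therefore become
\[
G_0^TU_0^T\sK^0(U_0G_0X_0+\Omega)=0,\qquad P(U_0G_0X_0+\Omega)=0 .
\]
Their left sides are linear in $(X_0,\Omega)$, and this linear map is surjective by Lemma~\ref{lem:onto}, applied to each column. Restrict $(X_0,\Omega)$ to a fixed subspace on which it is bijective at the base value of $G$. The remaining equations determine first the nonsingular matrix $\Theta=G_1^TS_1G_1$, and then $X_2$ and $X_3$.

The Jacobian is thus block triangular and invertible. We obtain a solution that is smooth in $(G,\eps)$, and uniqueness gives $\Omega(G,0)=0$.

Since $PX=0$, we have $\sK X=\sK^0X$. Hence this solution also solves \eqref{eq:inv} for $\sK$, and it is the locally unique solution of Lemma~\ref{lem:scales}. By the imposed patterns and \eqref{eq:H}, $H_1$ anticommutes with the signature induced by $J$.

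\emph{Choice of $G$.} With this $\Omega(G,\eps)$, Lemma~\ref{lem:scales} gives smooth symmetric matrices $H_s(G,\eps)$ for $\sK$, for $s=0,1,2$. They satisfy $H_s(G,0)=G_s^TS_sG_s$. By the previous paragraph, $G_1^{-T}H_1G_1^{-1}$ stays in the domain of $\Gamma_1$. The three equations \eqref{eq:fix} are therefore well defined, and at $\eps=0$ their right sides do not depend on $G$. The implicit function theorem solves them for all small $\eps$.

\emph{The spectrum.} Fix a small $\eps>0$ and define $\sM$ by \eqref{eq:M}. The matrices $H_0$, $\eps H_1$ and $\eps^2H_2$ are nonsingular and have disjoint spectra. Their orders add up to $\rank\sK$, so they account for all nonzero eigenvalues of $\sM^{-1}\sK$. By \eqref{eq:fix} and Lemma~\ref{lem:pivots}, the number of distinct eigenvalues, including zero, is at most
\[
1600N^6D+N^2+1\le2\cdot10^5N^9R^{N+1}\le R^{N+5}.\qedhere
\]
\end{proof}

\section{Concluding remarks}
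\label{sec:conclusions}
Symmetry and a fixed number of blocks are enough for an ideal positive definite block diagonal preconditioner to exist. The independence of rank found in \cite{bg24} thus extends to every block pattern and every choice of signs.

One feature of the preconditioners in \cite{bg24,mgw00} cannot extend this far: their eigenvalues do not depend on the matrix. For $\sK=\left[\begin{smallmatrix}1&\gamma\\ \gamma&1\end{smallmatrix}\right]$ with $0<\gamma<1$, every positive diagonal preconditioner gives eigenvalues with
\[
\frac{\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}\le\frac{1-\gamma^2}{4}.
\]
So no bound on the condition number in terms of $N$ is possible in the setting of either theorem. Our construction also separates the eigenvalues deliberately, and we make no claim about its behavior in floating point arithmetic.

The best bound on the number of eigenvalues remains open. It is at least $N$, because an irreducible scalar tridiagonal matrix has simple eigenvalues under every positive diagonal scaling. The only superpolynomial factor in our upper bound comes from the search for a gap in the ranks in Step 1 of Section~\ref{sec:derive}. We do not know whether a polynomial bound, as in Theorem~\ref{thm:tri}, holds for all block patterns.

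\begin{thebibliography}{99}
\bibitem{bfhhls17} W.~Barrett, S.~Fallat, H.~T. Hall, L.~Hogben, J.~C.-H. Lin, and B.~L. Shader. Generalizations of the Strong Arnold Property and the minimum number of distinct eigenvalues of a graph. \emph{Electron. J. Combin.}, 24(2), 2017.
\bibitem{bsz20} A.~Beigl, J.~Sogn, and W.~Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. \emph{SIAM J. Matrix Anal. Appl.}, 41, 2020.
\bibitem{bb26} L.~Bergamaschi and M.~Bergamaschi. Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems. arXiv:2610.17940, 2026.
\bibitem{bmpp25} L.~Bergamaschi, \'A.~Mart\'inez, J.~W. Pearson, and A.~Potschka. Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices. arXiv:2506.02816, 2025.
\bibitem{b88} A.~Bouchet. Representability of $\Delta$-matroids. In \emph{Combinatorics (Eger, 1987)}, pages 167--182. North-Holland, 1988.
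\bibitem{bc95} A.~Bouchet and W.~H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. \emph{SIAM J. Discrete Math.}, 8:17--32, 1995.
\bibitem{bg24} S.~Bradley and C.~Greif. Augmentation-based preconditioners for saddle-point systems with singular leading blocks. \emph{Electron. Trans. Numer. Anal.}, 60:221--237, 2024. arXiv:2206.13624.
\bibitem{bg26} S.~Bradley and C.~Greif. Classification of double saddle-point systems. arXiv:2605.14157, 2026.
\bibitem{ff58} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.
\bibitem{g72} P.~Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Math.}, 6:71--103, 1972.
\bibitem{gs07} C.~Greif and D.~Sch\"otzau. Preconditioners for the discretized time-harmonic Maxwell equations in mixed form. \emph{Numer. Linear Algebra Appl.}, 14:281--297, 2007.
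\bibitem{h69} K.~P. Hadeler. Multiplikative inverse Eigenwertprobleme. \emph{Linear Algebra Appl.}, 2:65--86, 1969.
\bibitem{mgw00} M.~F. Murphy, G.~H. Golub, and A.~J. Wathen. A note on preconditioning for indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.
\bibitem{ps75} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 12:617--629, 1975.
\bibitem{sz19} J.~Sogn and W.~Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. \emph{IMA J. Numer. Anal.}, 39:1328--1359, 2019.
\bibitem{so20} B.~S. Southworth and S.~Olivier. A note on $2\times2$ block-diagonal preconditioning. arXiv:2001.00711, 2020.
\bibitem{s73} G.~W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. \emph{SIAM Rev.}, 15:727--764, 1973.
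\bibitem{t00} M.~J. Tsatsomeros. Principal pivot transforms: properties and applications. \emph{Linear Algebra Appl.}, 307:151--165, 2000.
\end{thebibliography}

\end{document}
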